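# A SHORT PROOF THAT RANDOMIZATION HELPS FOR MINIMUM SPANNING TREES UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each edge weight of a graph is either given or only known to lie in an open interval, in which case a query reveals it. The aim is to identify a minimum spanning tree at small query cost. Megow, Meißner, and Skutella proved that, for weights fixed in advance, a randomized algorithm achieves competitive ratio $1+1/\sqrt2\approx1.707$. We give a short, self-contained proof of this theorem. We keep their water-filling rule but modify the algorithm around it, so that it needs no preprocessing and its structural analysis follows from a single exchange inequality. The proof covers arbitrary non-negative query costs and carries over to matroids.

**Key words.** Explorable Uncertainty, Competitive Analysis, Minimum Spanning Tree, Randomized Algorithms

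**AMS subject classifications.** 68W20, 68W27, 68R10

## 1. Introduction.

The data of an optimization problem often come as estimates that can be made exact at a price. One then wants to buy just enough information to be sure of an optimal solution. For the minimum spanning tree (MST) problem, the estimates are intervals around the edge weights, each open or a single point. An algorithm queries edges until it can name an MST. It is compared with the cheapest query set that would have sufficed for the same weights.

Megow, Meißner, and Skutella [8] showed that a randomized algorithm can stay within a factor $1+1/\sqrt2$ of this optimum in expectation, when the weights do not depend on its random choices. This paper gives a simpler proof of their theorem.

**Related work.** The query model goes back to Kahan [5], who studied selection problems such as finding a maximum. Erlebach et al. [3] introduced the MST problem in this model and proved that the best deterministic ratio is $2$. The randomized bound of [8] adapts a water-filling algorithm of Wang and Wong [9] for online bipartite vertex cover. The paper [8] also treats non-uniform costs and matroids, and gives a lower bound of $3/2$. Mathwieser and Çela [7] attain $3/2$ on cactus graphs. Feasible query sets for given weights are studied by Erlebach and Hoffmann [2] and by Diwan et al. [1].

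Ghasemi Nezhad [4] recently improved the ratio for instances with few uncertain non-tree edges per block. That paper restates the framework of [8] and cites [8] for its two main structural properties. We know of no earlier proof for general graphs that avoids this framework.

**Our contribution.** Most of the proof in [8] prepares the use of water-filling. The instance is preprocessed until the MSTs for the lower and upper interval limits coincide (Theorem 3 there). Feasible query sets are shown to remain feasible on a chain of subgraphs (Lemma 5). A witness lemma (Lemma 6) is then combined with an invariant on the upper limits along the changing cycles to obtain Corollary 7 and Lemma 8.

We need neither the preprocessing, nor the restriction to subgraphs, nor the invariant on upper limits. We insert all edges into an initially empty forest and call an edge *rejected* if it is at once the heaviest edge of a cycle. Among the edges that an optimal solution leaves unqueried, the rejected ones are exactly those outside its tree. This is shown in Section 3.

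The algorithm in Section 4 exploits this through two changes. It queries a tree path one edge at a time from the largest upper limit downwards, instead of querying a whole neighbor set. It also raises the water level only after the new edge has been rejected. Rounds without a rejection then waste no query and need no accounting. The resulting variant of the algorithm RANDOM of [8] has exactly the same competitive ratio. Section 5 transfers the proof to matroids.

Several ingredients are taken from earlier work. Insertion into an empty forest by increasing lower limit is from [3]. The water-filling rule, its rounding with one random number, and the querying of a cycle by decreasing upper limit are from [8], the first two building on [9]. Our potential function is a compact form of the charging argument in [8, Lemmas 9 and 10]. The exchange inequality (2) is the easy direction of [1, Lemma 7]. Fixed tie-breaking is made explicit in [4], and Lemma 5.1 there uses a case distinction like ours for the first cycle of a preprocessed instance. Apart from textbook facts on spanning trees and matroids [6], everything we use is proved below.

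## 2. Problem Definition and Notation.

Let $G=(V,E)$ be a connected graph. Every edge $e$ has a query cost $c_e\ge0$ and an uncertainty interval. This is either an open interval $(L_e,U_e)$ or a single point $L_e=U_e$; in the latter case $e$ is *trivial*. A *realization* $w$ picks a weight $w_e$ from each interval, and a query to $e$ reveals $w_e$.

A set $Q\subseteq E$ is *feasible* for $w$ if some spanning tree is an MST for every realization that agrees with $w$ on $Q$. We say that $Q$ *verifies* this tree. Let $\mathrm{OPT}$ be the minimum cost $c(Q)=\sum_{e\in Q}c_e$ of a feasible set. Trivial edges never need a query, so we may give them cost $0$ and include them in an optimal set.

An algorithm queries edges adaptively and must end with a feasible set $Q$. Its *competitive ratio* is the infimum of all $\rho$ such that $\mathbb E[c(Q)]\le\rho\cdot\mathrm{OPT}$ for every instance and every fixed realization.

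For $D\subseteq E$ we abbreviate $\max_{e\in D}w_e$ to $\max_D w$, with value $-\infty$ if $D$ is empty. We write $x^+=\max\{x,0\}$ and fix $\alpha=1/\sqrt2$.

## 3. Intuition and Structural Insight.

The standard example [3, 8] is a triangle with a trivial edge of weight $0$, an edge $g$ with interval $(0,2)$, and an edge $f$ with interval $(1,3)$. For $(w_g,w_f)=(\frac32,\frac52)$, a query to $f$ suffices and a query to $g$ is wasted. For $(w_g,w_f)=(\frac12,\frac32)$, the roles are reversed. So when an edge closes a cycle, an algorithm has to guess whether to examine that edge or the rest of the cycle first.

**The sweep.** We first describe the cycles on which these guesses will be made. Fix a realization $w$. Sort the edges lexicographically by $(L_e,U_e)$, breaking ties in a fixed way. This order has the following property:

$$\text{if $f$ is non-trivial and } w_e\le L_f,\text{ then $e$ precedes $f$.}\tag{1}$$

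Indeed, either $L_e<L_f$, or $e$ is trivial and $L_e=U_e=L_f<U_f$.

The *sweep* starts with the empty forest $F$ and processes the edges in this order. In *round* $f$ it adds $f$ to $F$. If this closes a cycle $C_f$, it deletes a heaviest edge of $C_f$, taking the last in the order if there are several. For such a round we define

$$P_f=C_f\setminus\{f\}\qquad\text{and}\qquad X_f=\{e\in P_f: U_e>L_f\}.$$

An edge is *rejected* if it is deleted in its own round. Let $R$ be the set of rejected edges and let $S=E\setminus R$. Edges of $S$ may still be deleted in later rounds. Note that always $X_f\subseteq P_f\subseteq S$.

**Observation 1.** *After each round and for every $\lambda$, two vertices joined by a path of processed edges, all of weight at most $\lambda$, are joined by such a path in $F$. The final forest is an MST.*

*Proof.* A deleted edge can be bypassed along the rest of its cycle, which contains no heavier edge. This gives the first claim by induction. Hence the final forest is a spanning tree, and every other edge is a heaviest edge of the cycle it closes with this tree. Such a tree is an MST. ∎

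The next lemma contains all we need to know about an optimal solution.

**Lemma 2.** *Let $Q^*$ be a feasible set containing all trivial edges.*

*(i) If $e\in S\setminus Q^*$, then every cycle through $e$ has an edge of weight at least $U_e$.*

*(ii) If $f\in R\setminus Q^*$, then $\max_{P_f}w\le L_f$ and $X_f\subseteq Q^*$.*

*Proof.* Let $T$ be a tree verified by $Q^*$. Put $L^*_e=U^*_e=w_e$ for $e\in Q^*$, and $L^*_e=L_e$, $U^*_e=U_e$ for all other edges. Then

$$U^*_e\le L^*_g\qquad\text{whenever $g\notin T$ and $e$ lies on the path in $T$ between the ends of $g$.}\tag{2}$$

Otherwise some realization agreeing with $w$ on $Q^*$ makes $e$ heavier than $g$, and exchanging the two improves $T$. We apply (2) to the two kinds of edges outside $Q^*$.

(a) Let $f\notin Q^*$ and $f\notin T$. By (2), all edges on the path in $T$ between the ends of $f$ have weight at most $L_f$. By (1), they precede $f$. So by Observation 1, edge $f$ closes a cycle in its round, and $\max_{P_f}w\le L_f<w_f$. In particular, $f\in R$.

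(b) Let $e\notin Q^*$ and $e\in T$. Every cycle through $e$ has a second edge $g$ joining the two components of $T-e$. By (2), it satisfies $w_e<U_e\le L^*_g\le w_g$. In particular, $e$ is heaviest on no cycle, so $e\in S$.

Thus (a) applies to every edge of $R\setminus Q^*$, and (b) to every edge of $S\setminus Q^*$. This proves (i) and the first claim of (ii). For the second claim, note that the first gives $L^*_g\le L_f$ for all $g\in C_f$. If $e\in P_f\setminus Q^*$, then (b) applied to $C_f$ yields $U_e\le L_f$, so $e\notin X_f$. ∎

## 4. Randomized Algorithm.

The algorithm carries out the sweep and makes queries to find the edge to delete. An edge is *known* if it is trivial or has been queried. Its *current upper limit* $u_e$ is $w_e$ if it is known, and $U_e$ otherwise. The symbols $L_e$ and $U_e$, and hence the sets $X_f$, always refer to the input intervals.

All queries of round $f$ are made by the following procedure, where $D$ is $P_f$ or $C_f$.

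> SCAN($D$): While $\max_{P_f}u>L_f$ and no known edge of $D$ attains $\max_D u$, query an edge of $D$ that attains $\max_D u$.

Each edge has a water level $y_e\in[0,1]$. The levels and one random number decide whether the path is scanned before the cycle.

**Algorithm 1** RANDOM-SWEEP

1. Draw $b$ uniformly from $[0,1]$. Set $F:=\emptyset$ and $y_e:=0$ for all $e\in E$.
2. For each edge $f$ in the order of the sweep, add $f$ to $F$. If this closes a cycle $C_f$:
   - (a) Let $t_f$ be the largest $t\in[0,1]$ with $\sum_{e\in X_f}c_e\,(t-y_e)^+\le\alpha c_f$.
   - (b) If $b\le t_f$, run SCAN($P_f$).
   - (c) Run SCAN($C_f$).
   - (d) Delete from $F$ the last of the heaviest edges of $C_f$.
   - (e) If the deleted edge is $f$, set $y_e:=\max\{y_e,t_f\}$ for all $e\in X_f$.
3. Return $F$ and the set $Q$ of queried edges.

The sum in Step 2(a) is continuous in $t$ and vanishes at $t=0$. So $t_f$ exists, and the constraint holds with equality if $t_f<1$. The sum is piecewise linear, and $t_f$ can be found by sorting the levels.

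**Lemma 3.** *RANDOM-SWEEP can perform Step 2(d) without further queries, and $Q$ is feasible. For a fixed realization, the numbers $t_f$ and the levels after each round do not depend on $b$.*

*Proof.* There are two ways for SCAN($C_f$) to stop. If $\max_{P_f}u\le L_f$, then $f$ is the edge to delete. If a known edge attains $\max_{C_f}u$, then all unknown edges of $C_f$ are strictly lighter, because their intervals are open. So all heaviest edges are known, and the last one can be read off.

Hence the algorithm performs the sweep of Section 3 for every $b$. Steps 2(a) and 2(e) depend only on the input and on this sweep, which gives the last claim. Finally, any realization that agrees with $w$ on $Q$ leads to the same run for the same $b$. By Observation 1, the returned tree is an MST for all these realizations. ∎

Fix a realization and an optimal set $Q^*$ containing all trivial edges. Let $\bar y_e$ be the final level of $e$. We determine when a query can be wasted.

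**Lemma 4.** *An edge $e\in S\setminus Q^*$ is queried only if $b\le\bar y_e$. An edge $f\in R\setminus Q^*$ is queried only if $b>t_f$.*

*Proof.* Suppose that SCAN($D$) queries $e\in S\setminus Q^*$ in round $f$. Just before this query, $U_e=\max_D u$ and no known edge attains this maximum. So every edge of $D$ has weight less than $U_e$. By Lemma 2(i), some edge of $C_f$ has weight at least $U_e$. Therefore $D=P_f$, and $f$ is the unique heaviest edge of $C_f$. This means that $b\le t_f$ and that $f$ is rejected. The loop condition gives $U_e>L_f$, that is, $e\in X_f$. Step 2(e) now ensures $\bar y_e\ge t_f\ge b$.

An edge $f\in R\setminus Q^*$ can be queried only by SCAN($C_f$). If $b\le t_f$, then SCAN($P_f$) runs first. When it stops, $\max_{P_f}u$ is at most $L_f$ or is the weight of an edge of $P_f$. By Lemma 2(ii), it is at most $L_f$ in both cases. So SCAN($C_f$) makes no query. ∎

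**Theorem 5.** *For open or trivial uncertainty intervals and arbitrary non-negative query costs, RANDOM-SWEEP runs in polynomial time and has competitive ratio $1+1/\sqrt2$. This ratio is attained on an instance with unit costs.*

*Proof.* The algorithm has $|E|$ rounds, each with polynomially many arithmetic operations and comparisons. By Lemmas 3 and 4,

$$\mathbb E[c(Q\setminus Q^*)]\le\sum_{e\in S\setminus Q^*}c_e\bar y_e+\sum_{f\in R\setminus Q^*}c_f(1-t_f).\tag{3}$$

Consider the potential

$$\Phi=\sum_{e\in S\setminus Q^*}c_e\,y_e+\alpha\sum_{e\in S\cap Q^*}c_e\,(1-y_e)^2 .$$

It starts at $\alpha\,c(S\cap Q^*)$ and changes only in rounds $f\in R$.

If $f\in R\cap Q^*$, the first sum grows by at most $\alpha c_f$ by Step 2(a), and the second does not grow.

If $f\in R\setminus Q^*$, then $X_f\subseteq S\cap Q^*$ by Lemma 2(ii), so only the second sum changes. For $y\le t$ we have $(1-y)^2-(1-t)^2\ge2(1-t)(t-y)$. Hence $\Phi$ drops by at least

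$$2\alpha(1-t_f)\sum_{e\in X_f}c_e(t_f-y_e)^+=2\alpha^2(1-t_f)\,c_f=(1-t_f)\,c_f .$$

The first equality holds because $t_f=1$ or the constraint in Step 2(a) is tight.

Summing over all rounds gives

$$\Phi_{\rm final}+\sum_{f\in R\setminus Q^*}c_f(1-t_f)\le\alpha\,c(S\cap Q^*)+\alpha\,c(R\cap Q^*)=\alpha\,c(Q^*).$$

The left-hand side is at least the right-hand side of (3). Therefore $\mathbb E[c(Q)]\le(1+\alpha)\,\mathrm{OPT}$.

For tightness, take the triangle of Section 3 with $c_g=c_f=1$ and $(w_g,w_f)=(\frac32,\frac52)$. Here $\mathrm{OPT}=1$, $X_f=\{g\}$, and $t_f=\alpha$. The algorithm queries both $g$ and $f$ if $b\le\alpha$, and only $f$ otherwise. Its expected cost is $1+\alpha$. ∎

## 5. Matroid Bases under Uncertainty.

The same proof gives the matroid version of the theorem, which is also due to [8].

**Corollary 6.** *For a matroid given by an independence oracle, with open or trivial uncertainty intervals and non-negative query costs, RANDOM-SWEEP finds a minimum weight base in polynomial time with competitive ratio at most $1+1/\sqrt2$.*

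*Proof.* Replace forests, spanning trees, and cycles by independent sets, bases, and circuits. The path in a forest between the ends of $f$ becomes the fundamental circuit of $f$ with $f$ removed. Two arguments need translating.

First, Observation 1 now says that the elements of $F$ of weight at most $\lambda$ span all processed elements of weight at most $\lambda$. This holds because a deleted element is spanned by the rest of its circuit. If these elements of $F$ span the next element $f$, then they include $P_f$, since $F+f$ has only one circuit. This is what part (a) in the proof of Lemma 2 uses.

Second, let $T$ be a base, let $e\in T$, and let $C$ be a circuit through $e$. Since $C-e$ spans $e$ and $T-e$ does not, some $g\in C-e$ is not spanned by $T-e$. Then $g\notin T$, and $e$ lies in the fundamental circuit of $g$. This is the element needed in part (b). The rest of the proof is unchanged. ∎
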